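# Computing sums over the symmetric pure-loss bosonic multiple access channel: asymptotic and constant-gap capacities for coherent, unentangled and entangled senders

Claude

*Autonomous unpublished manuscript*

**Abstract.** In computation-and-forward, the receiver of a multiple access channel decodes only the modulo sum of the messages. We ask how fast this can be done over an optical channel when the senders may emit arbitrary quantum states. The channel has $K$ senders with equal transmittance $\tau$ and equal photon budget $N$, one received mode, and a vacuum environment. The prime modulus may be chosen freely.

Without excess loss ($K\tau=1$), for fixed $K$ and $N\to\infty$, the capacity in nats is $\log(eN/K)+o(1)$ for coherent states, $\log(eN/\sqrt K)+o(1)$ for arbitrary unentangled senders, and $\log(eKN)+o(1)$ for senders entangled with one another. The last value is also the capacity of one transmitter that controls all $K$ inputs. With any fixed excess loss, all three capacities are $\log(e\tau N)+o(1)$. We connect these limits by closed formulas that give each capacity within 8 nats for all $K$, $\tau$ and $N$.

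## I. Introduction

A node of an optical network often receives the superposition of the fields of several senders. This is a multiple access channel (MAC). A relay at such a node may need only the modulo sum of the messages, and a code that delivers the sum is called a computation (COMP) code.

Hayashi and Vázquez-Castro [1] introduced COMP codes for classical-quantum MACs. For two senders with binary coherent states, they showed that the rate approaches the single-sender limit of one bit. They asked what other modulations can achieve, and whether other quantum resources can raise the rate. Behind both questions is the capacity of the optical channel itself, with no restriction on the transmitted states.

For the classical Gaussian MAC, lattice codes compute the sum at nearly the single-sender capacity when the power is large [2], [3]. Rates for linear codes with nonuniform inputs are known for classical channels [4] and for two-sender classical-quantum channels [5]. For the bosonic MAC, Yen and Shapiro [6] studied the decoding of all messages and found that squeezing can enlarge the rate region. Later work treats entanglement with the receiver [7] and analog computation with coherent states [8]. Entanglement among senders is known to help compute sums when each sender has a separate noiseless quantum link [9], [10]. None of these works determines the computation capacity of a shared optical mode.

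In this work we determine it asymptotically at high photon number, and within a constant for all parameters, for the symmetric channel with a vacuum environment. The answer depends on the kind of light. With Gaussian modulation, the sum of $K$ signals occupies a wider range than each signal does. This costs $\frac12\log K$ for every modulated quadrature. Coherent states need both quadratures to fill the received mode, whereas squeezed states need only one.

Entangled senders can avoid this cost altogether. They share a grid state [11], [12] spread over their modes, so that the field itself adds their displacements modulo a lattice. The shared state also interferes constructively at the receiver. Zhuang, Preskill and Jiang [13] proposed such a state for distributed sensing. We turn it into a COMP code and prove its asymptotic optimality when there is no excess loss.

The main converse concerns unentangled senders, whose codewords may be non-Gaussian and entangled across channel uses. We follow the entropy of a codeword as Gaussian noise of strength $t$ is added. Between $t=1/N$ and $t=N$ it must rise by about $\log N$ per mode. It therefore rises by about $\frac12\log K$ on some interval $[t,Kt]$. We show that this rise is lost rate, using a form of the Fisher information inequality of König and Smith [14], [15].

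## II. Results

### A. Capacities of COMP codes with quantum light

There are $K\ge2$ senders, and the received mode is

$$\hat a_Y=\sqrt\tau\sum_{k=1}^K\hat a_k+\sqrt{1-\eta}\,\hat a_E,\qquad \eta:=K\tau\in(0,1], \tag{1}$$

where $\hat a_E$ is in the vacuum. The channel of [1] is the case $K=2$. We call $1-\eta$ the *excess loss*.

Each sender emits on average at most $N>0$ photons per channel use. Thus $P:=\tau N$ is the photon number that one sender alone can deliver. Logarithms are natural, and $g(x):=(x+1)\log(x+1)-x\log x$.

The messages $M_1,\dots,M_K$ are independent and uniform on $\mathbb F_p^\ell$, with $p$ prime. After $n$ channel uses, the receiver estimates $M_1\oplus\cdots\oplus M_K$ by any measurement. The rate is $(\ell\log p)/n$. We consider three nested classes of encoders.

- **Coherent:** each sender emits coherent states.
- **Unentangled:** each sender emits any state of its own $n$ modes.
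- **Entangled:** the senders share any state that is independent of the messages. Each applies to its share a channel that depends only on its own message.

In every class the senders may share classical randomness. They share nothing with the receiver. For a given class, let $C^{(p)}$ be the supremum of the rates achievable with vanishing average error probability. The suprema over $p$ are written $C_{\rm coh}\le C_{\rm sep}\le C_{\rm ent}$.

**Theorem 1.** *Fix $K$ and $\tau$, and let $N\to\infty$. If $\eta=1$, then*

$$C_{\rm coh}=\log\frac{eN}{K}+o(1),\qquad C_{\rm sep}=\log\frac{eN}{\sqrt K}+o(1),\qquad C_{\rm ent}=\log(eKN)+o(1).$$

*If $\eta<1$, then all three capacities equal $\log(eP)+o(1)$.*

For $\eta=1$, the second value is attained by displaced squeezed states. The third agrees with $g(KN)$, the capacity of a single transmitter that knows all the messages and controls all the inputs.

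The next theorem describes the transition between the two cases. Put $\kappa:=\eta/(1-\eta)\in(0,\infty]$ and

$$L_1:=\min\{KP,\kappa\},\qquad L_2:=\min\{K^2P,\kappa\}.$$

Define

$$\begin{aligned}
\tilde C_{\rm coh}&:=\log\max\{1,\,P\},\\
\tilde C_{\rm sep}&:=\log\max\{1,\,P,\,\sqrt{PL_1}\},\\
\tilde C_{\rm ent}&:=\log\max\{1,\,P,\,\min(1,P)L_2\}.
\end{aligned}$$

**Theorem 2.** *For all $K\ge2$, $0<\tau\le1/K$ and $N>0$, and for each of the three classes,*

$$\tilde C-3\le C\le\tilde C+8 .$$

Both theorems are derived in Methods from explicit bounds, which are proved in the appendices.

### B. Application to two senders and to many senders

The classes separate at moderate power. For $K=2$, $\eta=1$ and $N=10$, the bounds in Methods give the following values in bits per channel use.

| Class | Lower bound | Upper bound |
|---|---|---|
| Coherent | 3.83 | 3.91 |
| Unentangled | 4.33 | 4.84 |
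| Entangled | 5.42 | 5.81 |

The separation does not need zero excess loss. Take $P=1$ and $K\ge\kappa\ge1$. By Theorem 2, the three capacities are $0$, $\frac12\log\kappa$ and $\log\kappa$, up to universal constants.

For many senders the difference is qualitative. Let $\eta=1$, fix $N\ge1$, and let $K\to\infty$. Bound (9) below, with $t=K^{-1/2}$, gives $C_{\rm sep}\to0$. Bound (5), with $v=N/2$, and bound (8) give

$$2\log N<\log\frac{3eN^2}{2\pi}\le\liminf_{K\to\infty}C_{\rm ent}\le\limsup_{K\to\infty}C_{\rm ent}\le2g(N).$$

Thus any number of entangled senders can compute their sum through one mode at a rate that does not vanish. For large $N$ this rate is about twice the capacity $g(N)$ of a private noiseless link.

### C. Applications to quantum networking tasks

*1) Information exchange through a relay.* Two senders exchange messages through a relay. The uplink is (1), and the downlink is an unlimited noiseless classical channel used afterwards. Assume that the senders keep only classical data after transmitting.

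Broadcasting the sum achieves the COMP rate. Conversely, our upper bounds use only that each message can be decoded from the received modes and the other sender's classical data. Theorems 1 and 2 therefore also hold for the equal-rate exchange capacity, optimized over all relay operations.

*2) Private information retrieval.* Two servers hold the same files, and a user sends them classical queries. In the symmetric private retrieval protocol of [16], the two answers add up to the wanted file, up to a known sign. A shared mask makes them reveal nothing else. As observed in [1], the answers can be sent with a COMP code, so all our rates for $K=2$ are achievable for this task.

For $\eta=1$, the user receives at most $2N$ photons per use, so the Holevo bound limits every protocol to $g(2N)$. The capacity with entangled servers is therefore $\log(2eN)+o(1)$.

## III. Discussion

The single-sender capacity $g(P)$ bounds COMP codes that use coherent states, but it does not bound the optical channel. Without excess loss and at high photon number, squeezing is worth a factor $\sqrt K$ in power, and no other unentangled light is worth more. Entanglement among the senders is worth a factor $K^2$. This differs from entanglement with the receiver, whose benefit at low photon number is discussed in [1].

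Excess loss limits these gains through the single parameter $\kappa$. By (2) and (7), the gain over coherent states tends to zero as $P/(1+\kappa)\to\infty$.

We have assumed equal transmittances and a common phase reference, and we have not charged for distributing entanglement. Our codes use large primes, although the converses hold for every prime. We have not determined the exact capacities at finite $N$. In particular, our converse for $C_{\rm sep}$ in Theorem 1 converges only at speed $O(1/\log N)$. Unequal transmittances and thermal noise also remain to be studied.

## IV. Methods

We use the elementary estimates

$$\max\{\log(ex),\log(1+x)\}\le g(x)\le1+\log(1+x),\qquad g(cx)\le g(x)+\log c\quad(c\ge1).$$

### A. Bounds at finite photon number

**Theorem 3 (lower bounds).** *We have*

$$C_{\rm coh}\ge g(KP)-\log K, \tag{2}$$

$$C_{\rm sep}\ge\tfrac12\log(PL_1), \tag{3}$$

$$C_{\rm sep}\ge g(N)-\tfrac12\log K\quad\text{if }\eta=1. \tag{4}$$

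*If $0<v<N$, $v\le\pi K/6$ and $m:=K(N-v)$, then*

$$C_{\rm ent}\ge g(\eta m)-g\big((1-\eta)(m+v)\big)+\log\frac{6v}{\pi K}-2g\Big(\frac v{4m}\Big). \tag{5}$$

**Theorem 4 (upper bounds).** *With $\lambda:=\tau/(\tau+1-\eta)$, and for every $t\ge0$,*

$$C_{\rm coh}\le g(P), \tag{6}$$

$$C_{\rm ent}\le\min\{g(K^2P),\,g(P+\kappa)\}, \tag{7}$$

$$C_{\rm ent}\le g(N)+g(\lambda N)-g((1-\lambda)N), \tag{8}$$

$$C_{\rm sep}\le g(KP+Kt)-g(Kt)+2g\big(t(L_1+1)\big), \tag{9}$$

$$C_{\rm sep}\le\tilde C_{\rm sep}+8. \tag{10}$$

*If $\eta=1$ and $N\ge2$, then*

$$C_{\rm sep}\le g(N)-\frac{g(N)-6}{\lceil 2\log N/\log K\rceil}. \tag{11}$$

Theorem 3 is proved in Appendix B, using the coding lemma of Appendix A. Theorem 4 is proved in Appendix C. The table in Section II-B uses $v=\pi/3$ and $t=0$.

### B. Derivation of Theorem 1

Recall that $g(x)=\log(ex)+o(1)$ as $x\to\infty$.

Let $\eta=1$. The coherent case follows from (2) and (6). The unentangled case follows from (4) and (11), because the fraction in (11) tends to $\frac12\log K$. For the entangled case, (5) with $v=\pi K/6$ gives $g(KN)-o(1)$, and (7) gives $g(KN)$.

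If $\eta<1$, then $\kappa$ is a fixed finite number. All three capacities lie between $g(KP)-\log K$ and $g(P+\kappa)$, and both bounds equal $\log(eP)+o(1)$. ∎

### C. Derivation of Theorem 2

For the coherent and unentangled classes, the claim follows from (2), (3), (6) and (10). It remains to treat the entangled class.

*Lower bound.* Take $v=\frac12\min\{N,K\}$ in (5). Then $m\ge KN/2$, $v\le m/2$ and $\eta m\ge L_2/2$. The first two terms of (5) are together at least

$$\log\frac{\eta m}{1+\frac32(1-\eta)m}\ge\log\frac{L_2}{3.5}.$$

Since $N/K\ge P$, the third term is at least $\log\min(1,P)+\log(3/\pi)$. The last term is at least $-2g(1/8)>-0.8$. Hence $C_{\rm ent}\ge\log(\min(1,P)L_2)-3$. Together with (2), this proves the lower bound.

*Upper bound.* If $P\ge1$, then (7) gives $C_{\rm ent}\le g(P+L_2)\le\tilde C_{\rm ent}+1+\log3$. If $P<1$ and $\eta\le\frac12$, it gives $C_{\rm ent}\le g(2)<2$.

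Suppose finally that $P<1$ and $\eta>\frac12$. Put $x=\lambda N$ and $y=(1-\lambda)N$. By (8),

$$C_{\rm ent}\le2+\log\Big[(1+x)\Big(1+\frac x{1+y}\Big)\Big]\le2+\log\Big[4\max\Big\{1,x,\frac{x^2}{1+y}\Big\}\Big].$$

By the definition of $\lambda$, both $x$ and $x^2/(1+y)$ are at most $P/(1-\eta)\le2P\kappa$. If $x>1$, both are also at most $N^2\le4K^2P^2$. The maximum is therefore at most $4\max\{1,PL_2\}$. This gives $C_{\rm ent}\le\tilde C_{\rm ent}+2+\log16$. ∎

## Appendix A. Linear codes with nonuniform inputs

The following rate is known for classical channels [4] and for two-sender classical-quantum channels [5]. We prove the $K$-sender version by the random binning method of [19].

**Lemma 1.** *Fix a class of encoders. Suppose that in one channel use sender $k$ encodes a symbol $U_k\in\mathbb F_p^d$, where $U_1,\dots,U_K$ are i.i.d. Suppose that each sender's mean photon number is less than $N$. With $\Sigma:=U_1\oplus\cdots\oplus U_K$,*

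$$C^{(p)}\ge H(U_1)-H(\Sigma|Y)=H(U_1)-H(\Sigma)+I(\Sigma;Y).$$

*Proof.* Assume that the right side is positive. By lower semicontinuity of mutual information, the receiver can truncate $Y$ to finite dimension with an arbitrarily small loss in $I(\Sigma;Y)$.

Fix a small $\delta>0$. Choose independent uniformly random linear maps $F:\mathbb F_p^{dn}\to\mathbb F_p^{\ell}$ and $G:\mathbb F_p^{dn}\to\mathbb F_p^{\ell'}$, where

$$\frac{\ell'\log p}{n}\to H(\Sigma|Y)+\delta,\qquad \frac{(\ell+\ell')\log p}{n}\to H(U_1)-\delta .$$

These maps are two-universal hash functions. If the senders transmit i.i.d. sequences $U_k^n$, the following hold on average over $F$ and $G$.

1. Each pair $(FU_k^n,GU_k^n)$ is within $o(1)$ of uniform in total variation. This is the leftover hash lemma [17], applied at a rate below the entropy.
2. The sequence $\Sigma^n$ can be recovered from $Y^n$ and $G\Sigma^n$ with error $o(1)$. This is data compression with quantum side information [18], applied at a rate above the conditional entropy.
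3. With probability $1-o(1)$, each sequence costs at most $nN$ photons, by the law of large numbers.

To define the code, draw $h_1,\dots,h_K$ independently and uniformly from $\mathbb F_p^{\ell'}$. Sender $k$ samples $U_k^n$ from its conditional law given $FU_k^n=M_k$ and $GU_k^n=h_k$. It sends the vacuum if this law is undefined or if the sample costs more than $nN$ photons.

By item 1, the joint law of all variables is within $o(1)$ of that in the i.i.d. experiment. The receiver knows $G\Sigma^n=\bigoplus_kh_k$. By items 2 and 3, it recovers $F\Sigma^n=\bigoplus_kM_k$ with error $o(1)$. Fix good values of $F$, $G$ and the $h_k$, and let $\delta\to0$. ∎

## Appendix B. Proof of Theorem 3

The right sides of (2)–(5) are continuous in $N$. It therefore suffices to achieve them with every photon budget larger than $N$.

### A. Coherent and squeezed states

Let every sender displace the same zero-mean Gaussian state. Let the displacement have $d\in\{1,2\}$ independent centered Gaussian real components of variance $\sigma^2$. Write $\rho_0$ for the output without displacement and $\bar\rho$ for the average output. We claim that the rate

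$$S(\bar\rho)-S(\rho_0)-\frac d2\log K \tag{12}$$

is achievable.

Condition the displacement on a large cube, and call the result $\xi$. Round $\xi$ to $\delta\mathbb Z^d$, and let $U_k$ be its integer coordinates modulo $p$. For large $p$, the symbol $\Sigma$ determines the sum of the displacements. If $\sigma'^2$ is the variance per component after rounding, then

$$H(U_1)\ge h(\xi)-d\log\delta,\qquad H(\Sigma)\le\frac d2\log\Big(2\pi e\Big(K\sigma'^2+\frac{\delta^2}{12}\Big)\Big)-d\log\delta .$$

Here $h$ is differential entropy. The second inequality is the Gaussian maximum entropy bound, applied to the sum plus a uniform variable on one grid cell.

Let $\delta\to0$ and let the cube grow. Then $\liminf[H(U_1)-H(\Sigma)]\ge-\frac d2\log K$, and the photon numbers converge. Given $\Sigma$, the output is a displaced copy of $\rho_0$. The average output tends to $\bar\rho$ in trace norm. Lower semicontinuity of entropy and Lemma 1 now give (12).

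For (2), displace the vacuum with $d=2$. Then $\rho_0$ is pure and $\bar\rho$ is thermal with $KP$ photons.

For (3) and (4), measure quadrature variances in units of the vacuum variance, and put $\nu=2N+1$. Start from the squeezed state with variances $(1/\nu,\nu)$. Modulate its first quadrature with variance $\nu-1/\nu$, so that $d=1$. Each sender's average state is thermal with $N$ photons.

If $\eta=1$, then $\rho_0$ is pure and (12) gives (4). In general, the first quadrature of $\rho_0$ has variance $\nu'=\eta/\nu+1-\eta\le2/L_1$. The Holevo information is at least the information obtained by homodyne detection, so

$$S(\bar\rho)-S(\rho_0)\ge\frac12\log\frac{1+2KP}{\nu'}\ge\frac12\log(KPL_1).$$

This gives (3).

### B. Entangled senders

*The shared state.* Write $D(\xi)$ for the displacement operator. Put $\Lambda=\sqrt\pi(\mathbb Z+i\mathbb Z)$ and $\mathbb T=\mathbb C/\Lambda$. The unitaries $D(\sqrt\pi)$ and $D(i\sqrt\pi)$ commute. Measuring both gives the field amplitude modulo $\Lambda$. We use two properties of this *modular measurement*.

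- Applying $D(\xi)$ beforehand shifts the outcome by $\xi$.
- Measuring one part of a pure state leaves the rest in a pure state. Indeed, the Zak transform [20] identifies the mode with $L^2(\mathbb T)$ and turns this measurement into the position measurement.

Let $|\Phi\rangle_{BB'}\propto\sum_i(\tanh r)^i|i,i\rangle$ be the two-mode squeezed vacuum with $\sinh^2r=m$. Apply the modular measurement to $B'$, and let $Z$ be the complex conjugate of the outcome. Mode $B$ is left in a pure state $\psi_Z$, which is a finite-energy grid state. The average of $\psi_Z$ is thermal with $m$ photons.

For a fixed $z$, the senders share the state in which the mode $K^{-1/2}\sum_k\hat a_k$ is in $\psi_z$ and the $K-1$ orthogonal modes are in the vacuum.

*The encoding.* Put $\theta=6v/(\pi K)\le1$, and let $p$ be a large odd prime. Let $\xi_k$ be uniform on the points of $p^{-1}\Lambda$ in the open centered square of area $\theta\pi$. Its class $U_k\in p^{-1}\Lambda/\Lambda\cong\mathbb F_p^2$ determines it. Sender $k$ applies $D(\sqrt K\xi_k)$.

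With $\xi:=\sum_k\xi_k$, the receiver obtains $D(\xi)\psi_zD(\xi)^\dagger$ after a pure-loss channel of transmittance $\eta$. Also, $\Sigma$ is $\xi$ modulo $\Lambda$. As $p\to\infty$,

$$H(U_1)=2\log p+\log\theta+o(1),\qquad \mathbb E|\xi|^2=K\,\mathbb E|\xi_1|^2=v+o(1). \tag{13}$$

Let $n_z$ be the mean photon number of $\psi_z$. Because $\mathbb E\xi_k=0$, each sender uses $n_z/K+v+o(1)$ photons. The average over $Z$ is $N+o(1)$. By time sharing, $C^{(p)}$ is concave in the photon budget. Lemma 1 for each $z$, followed by Jensen's inequality, shows that the rate

$$H(U_1)-H(\Sigma|Y,Z) \tag{14}$$

is achievable with budget $N+o(1)$.

*Reduction to a mutual information.* For the analysis only, let $W$ be an independent uniform variable on a cell of $p^{-1}\Lambda$. Let $\Gamma\in p^{-1}\Lambda/\Lambda$ be the grid point nearest to $Z+\xi+W$, and put $T=\Gamma-W\in\mathbb T$. Then $T=Z+\xi+\zeta$, where the rounding error $\zeta$ is uniform on the centered cell of $p^{-1}\Lambda$ and is independent of $(Z,\xi)$.

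Given $Z$ and $W$, the variable $\Gamma$ is a known shift of $\Sigma$. Since $W$ is independent of $(Z,\xi,Y)$,

$$I(T;Y)\le I(\Gamma;Y|W)\le2\log p-H(\Gamma|Y,W,Z)=2\log p-H(\Sigma|Y,Z).$$

By (13), the rate (14) is therefore at least $I(T;Y)+\log\theta-o(1)$.

*Evaluation.* The average state of $Y$ is a mixture of displaced thermal states with $\eta m$ thermal photons. By concavity of entropy,

$$S(Y)\ge g(\eta m). \tag{15}$$

The pair $(T,Y)$ can also be generated in another order. First apply $D(\xi)\otimes D(\bar\xi+\bar\zeta)$ to $|\Phi\rangle$. Then split $B$ into $Y$ and the lost mode $E'$. Finally measure $B'$ and conjugate the outcome.

Let $O$ purify the averaged state of $YB'$ just before the measurement. Given $T$, the state of $YO$ is pure. Hence

$$S(Y|T)=S(O|T)\le S(O)=S(YB')\le S(BB')+S(E'). \tag{16}$$

The last step is the Araki–Lieb inequality, together with $S(YE'B')=S(BB')$. The lost mode has $(1-\eta)(m+v)+o(1)$ photons, so $S(E')\le g((1-\eta)(m+v))+o(1)$.

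To bound $S(BB')$, note that $|\Phi\rangle$ is the vacuum of the two modes

$$\cosh r\,\hat b-\sinh r\,\hat b'^\dagger,\qquad \cosh r\,\hat b'-\sinh r\,\hat b^\dagger .$$

After the displacement, these modes are in coherent states with amplitudes $e^{-r}\xi-\zeta\sinh r$ and $e^{-r}\bar\xi+\bar\zeta\cosh r$. We have $e^{-2r}\le1/(4m)$, and $\mathbb E|\zeta|^2\to0$ as $p\to\infty$. Each of the two modes therefore has at most $v/(4m)+o(1)$ photons on average. This gives

$$S(BB')\le2g\Big(\frac v{4m}\Big)+o(1). \tag{17}$$

Insert (15)–(17) in $I(T;Y)=S(Y)-S(Y|T)$ and let $p\to\infty$. This proves (5). ∎

## Appendix C. Proof of Theorem 4

### A. Common steps

Fix a code of length $n$ with error probability $\epsilon$. Now $Y$ denotes all $n$ received modes. Put $R=[(1-\epsilon)\ell\log p-\log2]/n$. It suffices to bound $R$.

Let $\Theta$ be any classical variable that is independent of $M_k$ and contains the other messages. Fano's inequality gives

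$$nR\le I(M_k;Y|\Theta)\le S(Y|\Theta). \tag{18}$$

An $n$-mode state with $nx$ mean photons has entropy at most $ng(x)$. Since $g$ is concave, the same holds for conditional entropies in terms of the average photon number. We may first apply any displacement that depends on the conditioning variable.

Channel (1) can be realized by attenuating each input separately and then forming $\hat a_Y=K^{-1/2}\sum_k\hat b_k$. With vacuum modes $\hat v_k$, the surviving and lost modes are

$$\hat b_k=\sqrt\eta\,\hat a_k+\sqrt{1-\eta}\,\hat v_k,\qquad \hat e_k=\sqrt{1-\eta}\,\hat a_k-\sqrt\eta\,\hat v_k .$$

For $\eta<1$, apply heterodyne detection to the lost modes. This does not affect the receiver. The outcome $\beta_k$ is the value of $\hat e_k+\hat w_k^\dagger$, where $\hat w_k$ is a further vacuum mode. Thus

$$\hat b_k-\sqrt\kappa\,\beta_k=\frac{\hat v_k}{\sqrt{1-\eta}}-\sqrt\kappa\,\hat w_k^\dagger . \tag{19}$$

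Whatever the input, displacing $\hat b_k$ by $-\sqrt\kappa\beta_k$ leaves $\kappa$ photons per mode on average.

### B. Coherent and entangled senders

For (6), take $k=1$ and include the other senders' amplitudes in $\Theta$. After these are subtracted, $Y$ has at most $nP$ photons.

For (7), first note that

$$\langle\hat a_Y^\dagger\hat a_Y\rangle\le\eta\sum_k\langle\hat a_k^\dagger\hat a_k\rangle ,$$

so $Y$ has at most $nK^2P$ photons. This gives the first bound.

For the second, let $\eta<1$ and include $\beta_2,\dots,\beta_K$ in $\Theta$. Then $\Theta$ is still independent of $M_1$, because sender 1's operation does not change the state of the other senders. Subtract $K^{-1/2}\sum_{k\ge2}\sqrt\kappa\beta_k$ from $Y$. By (19), at most $P+\kappa(K-1)/K$ photons per mode remain. The cross terms vanish because the $\hat v_k$ and $\hat w_k$ are independent vacua. Now apply (18).

For (8), put $\hat c=\sqrt\lambda\,\hat a_1+\sqrt{1-\lambda}\,\hat a_E$ in (1), so that

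$$\hat a_Y=\sqrt{\tau+1-\eta}\;\hat c+\sqrt\tau\sum_{k\ge2}\hat a_k .$$

Let $A'$ be the $n$ modes $\hat c$. Let $O$ consist of the other senders' modes and classical data. Since $I(M_1;O)=0$,

$$nR\le I(M_1;A'O)=I(M_1;A'|O)\le I(M_1O;A').$$

The system $A'$ is the output of $n$ uses of a pure-loss channel with transmittance $\lambda$ and at most $nN$ input photons. Its mutual information with any reference system is at most $n[g(N)+g(\lambda N)-g((1-\lambda)N)]$. This is the formula for the entanglement-assisted capacity [21], and it proves (8).

### C. Entropy under added noise

Let $\mathcal N_t$ displace each mode by an independent circular complex Gaussian variable of mean square $t$. For an $n$-mode state $\rho$ of finite energy, put $s_\rho(t)=S(\mathcal N_t(\rho))/n$. The *centered photon number* of $\rho$ is its photon number after its mean field has been displaced to zero. No other displacement gives a smaller value.

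**Lemma 2.** *If $\rho$ has centered photon number $nx$, then:*

*(a) $g(t)\le s_\rho(t)\le g(x+t)$.*

*(b) $s_\rho(t)-s_\rho(0)\le2g(t(x+1))$.*

*(c) $0\le s_\rho(t')-s_\rho(t)\le\log(t'/t)$ for $0<t\le t'$. Moreover, $s_\rho$ is nondecreasing, continuous and concave on $[0,\infty)$.*

*Proof.* The lower bound in (a) is the minimum output entropy theorem [22]: for every $n$, the vacuum minimizes the output entropy of $\mathcal N_t$. The upper bound is the maximum entropy bound.

For (b), center $\rho$ and write $\mathcal N_t$ as a loss of transmittance $1/(1+t)$ followed by a quantum-limited amplifier of gain $1+t$. The two environments start in the vacuum. They end with $tx/(1+t)$ and $t(1+x/(1+t))$ photons per mode. By the Araki–Lieb inequality, the entropy increase is at most the sum of their entropies.

For (c), the quantity $n[s_\rho(t+\delta)-s_\rho(t)]$ is the Holevo information about a Gaussian displacement $X$, of mean square $\delta$ per mode, applied to $\mathcal N_t(\rho)$. It is nonnegative. For $t>0$ it is at most $I(X;X+X')=n\log(1+\delta/t)$, where $X'$ is the noise of $\mathcal N_t$. Together with (b), this gives continuity. By data processing, the increment is nonincreasing in $t$, which gives concavity. ∎

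**Lemma 3.** *Let $B_1,\dots,B_K$ be $n$-mode systems in a product state of finite energy. Let $Y$ consist of the modes $K^{-1/2}\sum_k\hat b_k$. If $j=K/q$ with $q\in\{1,\dots,K\}$, and $0\le t\le t'$, then*

$$s_Y(t')-s_Y(t)\le\frac1K\sum_{k=1}^K\big[s_{B_k}(jt')-s_{B_k}(jt)\big].$$

This is an integrated Fisher information inequality. The data processing argument is that of [14], in the mutual information form of [15].

*Proof.* Choose a set $\mathcal S$ of $q$ senders and let $u>0$. Apply $\mathcal N_{ju}$ independently to each $B_k$ with $k\in\mathcal S$. Then displace each of these systems by the same vector $\sqrt KX/q$, where $X$ is Gaussian with mean square $\delta$ per mode. The effect on $Y$ is $\mathcal N_u$ followed by the displacement $X$.

Given $X$, the systems are in a product state. Data processing and subadditivity of entropy therefore give $I(X;Y)\le\sum_{k\in\mathcal S}I(X;B_k)$. That is,

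$$s_Y(u+\delta)-s_Y(u)\le\sum_{k\in\mathcal S}\big[s_{B_k}(ju+j\delta/q)-s_{B_k}(ju)\big].$$

Divide by $\delta$ and let $\delta\downarrow0$. The right derivatives, which exist by concavity, satisfy

$$s_Y'(u)\le\frac jq\sum_{k\in\mathcal S}s_{B_k}'(ju).$$

Integrate over $[t,t']$, which Lemma 2(c) permits, and average over $\mathcal S$. ∎

### D. Unentangled senders

*Reduction to pure states.* Let $Q$ be the shared randomness. Decompose the state of sender $k$, given $Q$ and its classical data, into pure states. Let $V_k$ consist of that data (including $M_k$), the label of the pure state, and, if $\eta<1$, the heterodyne outcomes $\beta_k$. Write $V=(Q,V_1,\dots,V_K)$, and let $V_{-k}$ be $V$ without $V_k$.

Given $Q$, the $V_k$ are independent. Given $V$, the surviving systems $B_k$ are in a product of pure states, and the state of $B_k$ depends only on $(Q,V_k)$.

Write $L=L_1$. By the photon budget and (19), the centered photon number of $B_k$ given $V$ has mean at most $nL$. The same holds for $Y$, because for a product state its centered photon number is the average of those of the $B_k$.

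Define

$$f(t)=\frac1{nK}\sum_kS(\mathcal N_t(B_k)|V),\qquad \phi(t)=\frac1nS(\mathcal N_t(Y)|V).$$

Then $f(0)=0$. By averaging over $V$, both $f$ and $\phi$ satisfy Lemma 2 with $x=L$. Lemma 3 becomes

$$\phi(t')-\phi(t)\le f(jt')-f(jt),\qquad j=K/q. \tag{20}$$

*The rate inequality.* Added noise cannot decrease entropy. Hence (18), with $\Theta=V_{-k}$, gives

$$\begin{aligned}
nR&\le I(V_k;Y|V_{-k})=S(Y|V_{-k})-n\phi(0)\\
&\le S(\mathcal N_t(Y)|V_{-k})-n\phi(0)\\
&=I(V_k;\mathcal N_t(Y)|V_{-k})+n[\phi(t)-\phi(0)].
\end{aligned}$$

The noise $\mathcal N_t$ on $Y$ can be produced by applying $\mathcal N_{Kt}$ to $B_k$ alone. Data processing therefore gives

$$I(V_k;\mathcal N_t(Y)|V_{-k})\le I(V_k;\mathcal N_{Kt}(B_k)|Q)\le ng(KP+Kt)-S(\mathcal N_{Kt}(B_k)|V).$$

Averaging over $k$, we obtain for every $t\ge0$

$$R\le g(KP+Kt)-f(Kt)+\phi(t)-\phi(0). \tag{21}$$

Lemma 2(a) and (b) turn this into (9).

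*Proof of (11).* Here $KP=L=N$. By (20) with $j=1$, we have $\phi(t)-\phi(0)\le f(t)$. Thus

$$R\le g(N+Kt)-\big[f(Kt)-f(t)\big].$$

Put $J=\lceil2\log N/\log K\rceil$. Sum this inequality over $t=NK^{-i}$ for $i=1,\dots,J$. The terms in $f$ telescope, and

$$JR\le Jg(N)+\sum_{i\ge0}\log(1+K^{-i})-f(N)+f(NK^{-J}).$$

The series is at most 2. By Lemma 2(a), $f(N)\ge g(N)$. Since $NK^{-J}\le1/N$ and $N\ge2$, Lemma 2(b) gives $f(NK^{-J})\le2g(3/2)<4$. This proves (11).

*Proof of (10).* Bounds (7) and (9), the latter with $t=0$, give $R\le g(P+L)$. If $L\le\max\{1,P\}$, this is at most $\tilde C_{\rm sep}+1+\log3$.

Assume now that $L>\max\{1,P\}$. Taking $t=P$ in (21) and using Lemma 2(a) and (b), we get

$$R\le\log2+\phi(P)-\phi(0)\le\log2+2g(2)+\phi(P)-\phi(1/L). \tag{22}$$

If $P\le1/L$, this is less than 5. The remaining case is $1/L<P<L\le KP$. Put

$$a=\log(PL)>0,\qquad b=\log(L/P)\in(0,\log K],$$

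and define $\tilde f(x)=f(e^x/L)$ and $\tilde\phi(x)=\phi(e^x/L)$. We must bound $\tilde\phi(a)-\tilde\phi(0)$.

For $w\in[0,b]$, take $q=\lfloor Ke^{-w}\rfloor$. Then $w\le\log(K/q)\le w+\log2$. By (20) and Lemma 2(c),

$$\tilde\phi(x')-\tilde\phi(x)\le\tilde f(x'+w)-\tilde f(x+w)+\log2\qquad(x\le x'). \tag{23}$$

For $w=0$, the term $\log2$ is not needed.

Join the ends of $[0,a+b]$ to form a circle of length $2\log L$. Equip it with the measure $d\tilde f$. The total mass is at most $f(L)\le g(2L)\le\log L+1+\log3$.

Every arc of length $a$ has mass at least $\tilde\phi(a)-\tilde\phi(0)-\log2$. There are two kinds of arc.

- For $[w,w+a]$ with $0\le w\le b$, apply (23) to $[0,a]$ with shift $w$.
- For $[0,x]\cup[x+b,a+b]$ with $0\le x\le a$, apply (23) to $[0,x]$ with shift $0$, and to $[x,a]$ with shift $b$.

A uniformly placed arc carries on average the fraction $a/(2\log L)\le1$ of the total mass. Therefore

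$$\tilde\phi(a)-\tilde\phi(0)\le\frac a2+1+\log6 .$$

Substituting in (22) gives

$$R\le\tfrac12\log(PL)+1+\log12+2g(2)<\tilde C_{\rm sep}+8.$$

This proves (10) and completes the proof of Theorem 4. ∎
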